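# Exact minimax rates for regression on an unknown random design over Besov spaces of mixed smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monnier [23] showed that the local multi-resolution projection estimator is minimax, up to logarithmic factors, over isotropic Besov balls, in $\mathbb L_p$-norm for $2\le p\le\tau$ and in sup-norm. We keep his model: the noise is Gaussian, its level is known here, and the design density on the cube is unknown but bounded above and below. We pass to a wider scale $B^h_{\tau,q}$, defined by tensor wavelets, which covers anisotropic, hybrid and dominating mixed smoothness.

For $2\le p<\infty$ and effective smoothness $\alpha>(1/\tau-1/p)_+$, we determine the minimax risk up to constants. The only exception is the line $\alpha=1/\tau$, $p\ge\tau+2$, where we determine it up to $n^{o(1)}$. The rate is the sum of a noise term and a sampling term. For $\tau<p$, the sampling term is also the exact rate of recovery from noiseless data. Our estimator needs an upper bound on $p$, but no knowledge of the design density or of the ball. A variant attains the exact sup-norm rate when $\alpha>1/\tau$ and $q\ge1$.

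AMS 2000 SUBJECT CLASSIFICATIONS: Primary 62G05, 62G08.

KEY-WORDS: Nonparametric regression; Random design; Mixed smoothness; Hyperbolic wavelets

## 1 Introduction

### 1.1 The regression problem

We observe independent copies $(X_a,Y_a)$, $1\le a\le n$, of a pair satisfying
$$Y=f(X)+\sigma\xi. \tag{1}$$
Here $\xi$ is standard normal and independent of $X$, and $\sigma$ is known. The density $\mu$ of $X$ is unknown and need not be smooth. As in [23], we assume the following.

**(CS1)** $X$ takes its values in $\mathcal E=[0,1]^d$, and $0<\mu_{\min}\le\mu\le\mu_{\max}<\infty$ on $\mathcal E$.

The norm of $\mathbb L_p(\mathcal E,\mu)$ is then equivalent to the Lebesgue norm $\|\cdot\|_p$, which we use throughout. The minimax risk over a class $\mathcal B$ is
$$R_n(\mathcal B,p,z)=\inf_{f_n}\sup_{f\in\mathcal B}\big(\mathbb E\|f_n-f\|_p^z\big)^{1/z}.$$
The infimum includes estimators that depend on $\mu$ and $\mathcal B$. We write $L=\log n$, and all statements are for $n$ large enough.

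The local multi-resolution projection estimator (LMPE) of [22, 23] solves one small least-squares problem on each dyadic cube. Mixed smoothness calls for rectangles of all shapes at once. Two such rectangles may overlap in a set too small to contain a design point, so the problem no longer splits into independent cells. We deal with this by reweighting the observations.

### 1.2 Construction of the estimator

Take the orthonormal wavelet basis of $[0,1]$ from [9], of class $C^1$ and with $r$ vanishing moments. Its coarsest scaling functions, of scale $2^{-J_0}$, form level $0$. Its wavelets form levels $1,2,\dots$

For a *level* $j\in\mathbb N^d$, let $|j|$ be its $\ell_1$-norm. Let $\mathcal F_j$ be the partition of $\mathcal E$ into $N_j\asymp2^{|j|}$ dyadic cells with sides $2^{-J_0-(j_l-1)_+}$, $1\le l\le d$. The tensor products $\psi_{j,H}$, $H\in\mathcal F_j$, are normalized so that
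$$\|\psi_{j,H}\|_2^2=|H|,\qquad|\psi_{j,H}|\le C\mathbb 1_{H^*},$$
where $H^*$ is a fixed dilate of $H$. For an array $x=(x_{j,H})$, put
$$x_j=\sum_Hx_{j,H}\mathbb 1_H,\qquad F_jx=\sum_Hx_{j,H}\psi_{j,H},\qquad Fx=\sum_jF_jx,\qquad\|x\|^2=\sum_j\|x_j\|_2^2.$$

**Calibrated weights.** Let $\mathcal G$ be a group of $n'$ observations with weights $w_a$, and let $\mathcal A$ be a finite set of pairs $(j,H)$. For a vector $V=(V_a)$, or a function evaluated at the $X_a$, define
$$(UV)_{j,H}=\frac1{n'|H|}\sum_{a\in\mathcal G}w_a\psi_{j,H}(X_a)V_a,\qquad(j,H)\in\mathcal A.$$
On arrays supported by $\mathcal A$, the operator $UF$ is the weighted Gram matrix. We call $w$ *$(B,\varepsilon)$-calibrated on $\mathcal A$* if
$$0\le w_a\le B,\qquad\frac1{n'}\sum_{a}w_a\mathbb 1_{H^*}(X_a)\le B|H|\ \text{ on }\mathcal A,\qquad\|UF-\mathrm{Id}\|\le\varepsilon.$$
These constraints are convex and involve only the design points. Among their solutions we minimize first $\max_aw_a$ and then $\sum_aw_a^2$.

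The estimator depends on one integer $\kappa\ge2$.

**Step 1: global projection.** Define $J$ by $2^J\le ne^{-3\sqrt L}<2^{J+1}$. On the whole sample, take $(L,e^{-\sqrt L})$-calibrated weights on $\{(j,H):|j|\le J\}$. Set
$$y=(UF)^{-1}UY,\qquad K=\max_aw_a,\qquad\hat\sigma^2=2\sigma^2K/n.$$
If no such weights exist, set $y=0$ and $K=1$.

**Step 2: thresholding.** Let $L_0$ be the power of two in $[L^d,2L^d)$. In each of the $d$ directions, cut every row of cells of $\mathcal F_j$ into consecutive runs of $L_0$ cells, leaving shorter rows whole. These runs, and $\mathcal F_j$ itself, are the *blocks* of level $j$. For a block $Q$, put
$$\lambda_{Q,k}^2=\hat\sigma^2N_j\Big(8\log\frac{e\#Q}k+\frac{4\kappa L}k\Big),\qquad1\le k\le\#Q.$$
Let $|y|_{(k)}$ be the $k$-th largest modulus in $Q$. The block *selects* its $\hat k$ largest entries, where $\hat k=\max\{k:|y|_{(k)}>4\lambda_{Q,k}\}$ and $\max\emptyset=0$. Set $\tilde\theta=y$ on cells selected by some block, and $\tilde\theta=0$ elsewhere.

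**Step 3: local projections.** Let $\ell_0=\lfloor\log_2n\rfloor$, $I=\lfloor\sqrt{\ell_0}\rfloor$ and $\ell_i=\ell_0-i^2$. Give each stage $1\le i\le I$ its own $2\kappa+1$ groups of $\lfloor n/((4\kappa+2)i^2)\rfloor$ observations, all groups being disjoint. Start from $\bar\theta^{I+1}=0$. For $i=I,\dots,1$ and each level with $|j|\le\ell_i$, proceed as follows.

- Call $j'$ *near* $j$ if $|j'|\le\ell_i$ and $|j-j'|\le i^5$, and *far* otherwise.
- A *patch* $P$ consists of the cells of $\mathcal F_j$ inside one cell of level $((j_l-i^5)_+)_l$. Let $\mathcal A_P$ consist of the pairs $(j',H')$ with $j'$ near $j$ and $H'^*\cap H^*\ne\emptyset$ for some $H\in P$.
- For each group, take $(i,2^{-i^2/4})$-calibrated weights on $\mathcal A_P$, or $w=0$ if there are none.
- For $H\in P$, let $\bar\theta^i_{j,H}$ be $\bar\theta^{i+1}_{j,H}$ plus the median over the groups of $\big(U(Y-F\bar\theta^{i+1})\big)_{j,H}$.

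The entries of $\bar\theta^i$ with $|j|>\ell_i$ are zero.

**Step 4: merging.** Let $W=\exp(L^{2/3})$. Let $\hat\theta_{j,H}$ be the point of $[\bar\theta^1_{j,H}-W,\bar\theta^1_{j,H}+W]$ closest to $\tilde\theta_{j,H}$. The estimator is $\hat f=F\hat\theta$.

**The sup-norm variant.** Let $\mathcal S$ be the family of subsets of $\{|j|\le J\}$ cut out by a union of at most $\log L$ polyhedra, each an intersection of at most $\log L$ closed half-spaces. Put $F_\Lambda=\sum_{j\in\Lambda}F_j$ and $C_\psi=\sup_j\|\sum_H\psi_{j,H}^2\|_\infty$, and define
$$\mathrm{pen}(\Lambda)^2=8(d+\kappa)C_\psi\hat\sigma^2L\sum_{j\in\Lambda}N_j,\qquad\mathrm{dev}(\Lambda)=\max_{\Lambda'\in\mathcal S}\big(\|F_{\Lambda'\setminus\Lambda}y\|_\infty-\mathrm{pen}(\Lambda')\big)_+.$$
Let $\hat\Lambda$ minimize $\mathrm{dev}+\mathrm{pen}$ over $\mathcal S$, and set $\hat f_\infty=F_{\hat\Lambda}y$.

Several ingredients are borrowed. Least squares is analysed through matrix concentration in [10], and for hyperbolic wavelets in [21]. Reweighting by a convex program to restore a spectral property appears in [6]. Step 2 combines false-discovery thresholds [1] with blocks [17]. Step 3 combines the median of means [24] with the correction of residuals on fresh samples, as in [20]. The rule defining $\hat\Lambda$ is that of Goldenshluger and Lepski [16].

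## 2 Results

Let $h:[0,\infty)^d\to[0,\infty)$ be continuous, positive away from $0$, and linear on each of finitely many closed polyhedral cones covering its domain. For $0<\tau,q\le\infty$ and $M>0$, define
$$\mathcal B=B^h_{\tau,q}(M)=\Big\{F\theta:\ \big\|\big(2^{h(j)}\|\theta_j\|_\tau\big)_j\big\|_{\ell_q}\le M\Big\}.$$
Let $\alpha$ be the minimum of $h$ on the simplex $\{u\ge0:|u|=1\}$. Let $\Gamma$ be the set of minimizers, and $\nu=\dim\Gamma$.

| Smoothness | $h(j)$ | $\alpha$ | $\nu$ |
|---|---|---|---|
| isotropic | $s\max_lj_l$ | $s/d$ | $0$ |
| anisotropic | $\max_ls_lj_l$ | $(\sum_l1/s_l)^{-1}$ | $0$ |
| hybrid [5], $s,s'>0$ | $s\sum_lj_l+s'\max_lj_l$ | $s+s'/d$ | $0$ |
| dominating mixed | $s\sum_lj_l$ | $s$ | $d-1$ |

Put $m=L^\nu$, $p_c=\tau(2\alpha+1)$ and $\alpha'=\alpha-(1/\tau-1/p)_+$. We always assume $\alpha'>0$, so that $F\theta$ converges in $\mathbb L_p$. Define
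$$\beta=\frac{2\alpha}{2\alpha+1}\ \text{ if }p\le p_c,\qquad\beta=\frac{\alpha'}{\alpha'+1/2-1/p}\ \text{ if }p>p_c,\qquad\gamma=\frac{1-\beta}q.$$
The *noise rate* is
$$\rho_n=n^{-\beta/2}\times\begin{cases}m^{(1/2-\gamma)_+},&p<p_c,\\ L^{(1/p-\gamma)_+}\big(m^{(1/2-\gamma)_+}+L^{\beta/2}m^{(1/p-\gamma)_+}\big),&p=p_c<\infty,\\ L^{\beta/2}m^{(1/p-\gamma)_+},&p_c<p<\infty,\\ L^{\beta/2}m^{1-\beta/2-\gamma},&p=\infty.\end{cases}$$
The *sampling rate* is
$$\chi_n=n^{-\alpha'}m^{(1/p-1/q)_+}.$$
We call the parameters *exceptional* if $\alpha=1/\tau$ and $\tau+2\le p<\infty$.

Theorem 2.1 deals with finite $p$. It allows $\tau<p$ and unbounded regression functions.

**Theorem 2.1.** *Assume (CS1), $2\le p<\infty$, $\alpha'>0$ and $\kappa\ge p+1$.*

*(i) If $\sigma>0$ and the parameters are not exceptional, then*
$$\sup_{f\in\mathcal B}\mathbb E\|\hat f-f\|_p^p\lesssim(\rho_n+\chi_n)^p.$$
*For exceptional parameters, the left side is at most $n^{-1+o(1)}$.*

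*(ii) If $\sigma=0$ and $\tau<p$, then $\sup_{f\in\mathcal B}\mathbb E\|F\bar\theta^1-f\|_p^p\lesssim\chi_n^p$.*

Theorem 2.2 is the sup-norm counterpart.

**Theorem 2.2.** *Assume (CS1), $\sigma>0$, $p=\infty$, $\alpha>1/\tau$ and $1\le z\le\kappa-1$. Assume also that $q\ge1$ or $\nu=0$. Then*
$$\sup_{f\in\mathcal B}\mathbb E\|\hat f_\infty-f\|_\infty^z\lesssim\rho_n^z.$$

Theorem 2.3 shows that knowing $\mu$ and $\mathcal B$ does not improve these rates.

**Theorem 2.3.** *Assume (CS1) and $\alpha'>0$.*

*(i) If $2\le p<\infty$, $\tau<p$ and $\sigma\ge0$, then $R_n(\mathcal B,p,p)\gtrsim\chi_n$.*

*(ii) If $2\le p<\infty$, $\sigma>0$ and the parameters are not exceptional, then $R_n(\mathcal B,p,p)\gtrsim\rho_n+\chi_n$.*

*(iii) Under the assumptions of Theorem 2.2, $R_n(\mathcal B,\infty,z)\gtrsim\rho_n$.*

For exceptional parameters and $\sigma>0$, we therefore obtain only $R_n=n^{-1/p+o(1)}$.

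The classical isotropic balls of [23] are covered as follows.

**Corollary 2.1.** *Assume (CS1), $\sigma>0$ and $0<s<r$, and choose $\kappa$ as above. Uniformly over $B^s_{\tau,q}(\mathcal E,M)$,*
$$\mathbb E\|\hat f-f\|_p^p\lesssim n^{-\frac{sp}{2s+d}}\quad(2\le p<\infty,\ \tau\ge p),\qquad\mathbb E\|\hat f_\infty-f\|_\infty^z\lesssim\Big(\frac Ln\Big)^{\frac{z(s-d/\tau)}{2(s-d/\tau)+d}}\quad(s>d/\tau).$$

The adaptive bounds of [23, Theorem 2.3] carry the factors $L^{2p}$ and $L^{2z}$. Our estimators remove the first and reduce the second to its minimax value.

The isotropic rates themselves are classical in white noise and for regular designs [11, 14, 19], and [7] treats bounded functions under a random design. The difficulty caused by unbounded functions under a random design was pointed out in [4]. The closest precedent for a two-term rate is [13], which concerns isotropic balls with $s>d/\tau$ and $p<p_c$, observed on a grid.

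For mixed smoothness, the quadratic loss is studied in [3, 25, 26]. Bounds in $\mathbb L_p$ that are optimal up to logarithms are given for deconvolution in [2]. Least-squares sampling recovery of periodic functions beyond $\mathbb L_2$ is studied in [15].

To our knowledge, the exact orders in model (1) for $\nu\ge1$ are new when $p>2$ or when $\chi_n$ dominates. The main new tools are Propositions 3.1 and 3.4, which handle a rough unknown density at every $\alpha'>0$.

The sampling term matters at fixed $\sigma$. For mixed smoothness $\alpha>1/2$ with $d=p=2$, $\tau=1$ and $q=\infty$, the minimax rate is
$$\big(n^{-\alpha/(2\alpha+1)}+n^{-(\alpha-1/2)}\big)\sqrt{\log n}.$$
The second term dominates when $\alpha<(1+\sqrt5)/4$.

## 3 Proofs

**Remark 3.1.** Constants may depend on the basis and on all fixed parameters. They depend on $\mu$ only through (CS1), and not on $n$ or on $f=F\theta\in\mathcal B$. A *shell* is a set $\{j:|j|=\ell\}$. We write
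$$\sigma_j=(2^{|j|}/n)^{1/2},\quad A_j=2^{\alpha|j|}\|\theta_j\|_\tau,\quad\delta_j=h(j)-\alpha|j|,\quad\alpha_v=\alpha-(1/\tau-1/v)_+,$$
and $[Z]=(\mathbb E|Z|^p)^{1/p}$. The sets $H^*$ of one level have bounded overlap, and $x_j$ is a step function. Hence
$$\|F_jx\|_v\lesssim\|x_j\|_v\le N_j^{1/u-1/v}\|x_j\|_u,\qquad0<u\le v\le\infty. \tag{2}$$
In particular $\|\theta_j\|_v\lesssim2^{-\alpha_v|j|}$. We also use the Littlewood–Paley equivalence
$$\|Fx\|_p\asymp\|Sx\|_p,\qquad Sx=\Big(\sum_jx_j^2\Big)^{1/2},\qquad1<p<\infty. \tag{3}$$
It follows from the univariate one by the theorems of Khintchine and Fubini; see [12].

### 3.1 Proof of Theorem 2.1

If $\tau\ge p$, replace $\tau$ by a number slightly below $p$. The ball grows and $\rho_n$ is unchanged. We still have $p<p_c$ and $\chi_n=o(\rho_n)$. We may therefore assume $\tau<p$.

Proposition 3.4 gives $\theta-\bar\theta^1=g+\zeta$ with $[\|Sg\|_p]\lesssim\chi_n$. If $\sigma=0$, then $\zeta=0$, and (ii) follows from (3).

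Let $\sigma>0$. Each entry of $\theta$ lies within $|g|+(|\zeta|-W)_+$ of the interval of Step 4. Hence, entry by entry,
$$|\hat\theta-\theta|\le2|g|+2(|\zeta|-W)_++\min(|\tilde\theta-\theta|,2W).$$
By the bound on $\zeta$ in Proposition 3.4, the second term contributes less than any power of $n$.

For the third term, use the bound $|\tilde\theta-\theta|\le|e|+|e'|+|e''|$ of Proposition 3.2. The array $e$ contributes $O(\rho_n)$ by Proposition 3.3, and $e''$ contributes $o(\rho_n)$.

For $\max(1,\tau)\le v\le p$, we have $\|\min(|e'_j|,2W)\|_p\le2W\|e'_j\|_v^{v/p}$. Propositions 3.1 and 3.2 for $|j|\le J$, and (2) for $|j|>J$, give
$$\sum_j\big[\|\min(|e'_j|,2W)\|_p\big]\le n^{-v\alpha_v/p+o(1)},\qquad v\alpha_v=1-v(1/\tau-\alpha). \tag{4}$$

If $\alpha<1/\tau$, choose $v<p$. Then $v\alpha_v>p\alpha'$, so (4) is $o(\chi_n)$.

If $\alpha\ge1/\tau$, choose $v=p$, so that (4) is $n^{-\alpha'+o(1)}$. For $p<p_c$ we have
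$$\alpha'>\alpha-\frac1\tau+\frac1{p_c}=\frac\beta2\Big(1+2\alpha-\frac2\tau\Big)\ge\frac\beta2.$$
For $p\ge p_c$ we have $\alpha'=\frac\beta2(1+2\alpha-2/\tau)$. Thus (4) is $o(\rho_n)$ unless the parameters are exceptional, in which case $\alpha'=\beta/2=1/p$. An application of (3) concludes. □

### 3.2 Useful results for the proof of Theorem 2.1

Put $\|V\|_{u,w}^u=n'^{-1}\sum_aw_a|V_a|^u$ and $\|V\|_{\infty,w}=\max_a|V_a|$. Let $T=UF-\mathrm{Id}$, and let $T_{jj'}$ be its component from level $j'$ to level $j$.

**Lemma 3.1.** *Suppose $\mathcal A$ involves at most $D$ levels, all with $|j|\le\ell$. Let $B\ge1$ and $0<\varepsilon\le1$.*

*(a) If $B$ exceeds a constant, the weights $1/\mu(X_a)$ fail to be $(B,\varepsilon)$-calibrated with probability at most $3\#\mathcal A\exp(-c\varepsilon^2n'2^{-\ell}/D)$.*

*(b) For calibrated weights, $x$ supported by $\mathcal A$ and $1\le u\le\infty$,*
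$$\|F_jx\|_{u,w}\le CB^{1/u}\|x_j\|_u,\qquad\|(UV)_j\|_u\le CB^{1-1/u}\|V\|_{u,w}.$$
*In particular, $T_{jj'}$ has norm at most $CB$ on $\mathbb L_u$.*

*Proof.* (a) With these weights, $UF$ is a sum of independent positive semidefinite matrices of norm at most $R=CD2^\ell/n'$, and its mean is the identity. The matrix Chernoff inequality [28, Theorem 1.1] gives $\mathbb P(\|T\|>\varepsilon)\le2\#\mathcal A\,e^{-\varepsilon^2/(3R)}$. By the scalar Chernoff inequality, each $H^*$ contains at most $Cn'|H|$ points, except with probability $\exp(-cn'2^{-\ell})$.

(b) Bounded overlap gives $|F_jx|^u\le C^u\sum_H|x_{j,H}|^u\mathbb 1_{H^*}$, and the first bound follows. Hölder's inequality gives
$$|H|\,|(UV)_{j,H}|^u\le C^uB^{u-1}\frac1{n'}\sum_aw_a\mathbb 1_{H^*}(X_a)|V_a|^u.$$
Summing over $H$ gives the second bound. The case $u=\infty$ is immediate. □

Let $\Omega_0$ be the event that the weights $1/\mu(X_a)$ are admissible in Step 1. By Lemma 3.1, $\mathbb P(\Omega_0^c)$ is smaller than any power of $n$. On $\Omega_0$ we have $K\le1/\mu_{\min}$, hence $\hat\sigma^2N_j\lesssim\sigma_j^2$.

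**Proposition 3.1.** *On $\{|j|\le J\}$ we have $y=\theta+b+\eta$, where $b$ depends only on the design. Given the design, $(|H|^{1/2}\eta_{j,H})$ is centred Gaussian with covariance at most $\hat\sigma^2\mathrm{Id}$. For finite $v\in[1,p]$,*
$$\mathbb E\|b_j\|_v^v\le n^{-v\alpha_v+o(1)}.$$
*If $p=\infty$, then $\|b_j\|_\infty\le n^{-\alpha'+o(1)}$ whenever the weights of Step 1 exist.*

*Proof.* If the weights do not exist, take $b=-\theta$ and $\eta=0$. This event lies in $\Omega_0^c$ and contributes negligibly.

Otherwise let $f_>=\sum_{|j|>J}F_j\theta$, $b=(UF)^{-1}Uf_>$ and $\eta=\sigma(UF)^{-1}U\xi$. Since $w_a^2\le Kw_a$, the covariance in orthonormal coordinates is at most $(\sigma^2K/n)(UF)^{-1}\le\hat\sigma^2\mathrm{Id}$.

Consider the norm $|x|_v=\sum_{|j|\le J}\|x_j\|_v$. By Lemma 3.1(b), $T$ has norm at most $CL^{d+1}$ for it. There are at most $n$ coefficients, so $n^{-1/2}\|x\|\le|x|_v\le n^{1/2}\|x\|$. Hence $T^k$ also has norm at most $ne^{-k\sqrt L}$. Splitting the Neumann series at $k=\lceil\sqrt L\rceil$, we bound the norm of $(UF)^{-1}$ by
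$$\sum_{k\ge0}\min\big((CL^{d+1})^k,\ ne^{-k\sqrt L}\big)\le e^{C\sqrt L\log L}=n^{o(1)}.$$
Lemma 3.1(b) now gives $|b|_v\le n^{o(1)}\|f_>\|_{v,w}$. Finally $\|f_>\|_v\le n^{-\alpha_v+o(1)}$ by (2), and $\mathbb E\|f_>\|_{v,w}^v\le L\mu_{\max}\|f_>\|_v^v$ for finite $v$. □

In the rest of this subsection, the assumptions of Theorem 2.1 hold and $\tau<p$.

**Proposition 3.2.** *Let $\sigma>0$. Then $|\tilde\theta-\theta|\le|e|+|e'|+|e''|$, where $e=e''=0$ and $e'=\theta$ for $|j|>J$. For $|j|\le J$, the following hold.*

*(a) $|e_{j,H}|\lesssim\sqrt L\sigma_j$. Moreover, for every block $Q$ and $t>0$,*
$$\#\{H\in Q:|e_{j,H}|>t\sigma_j\}\lesssim\#Q\,e^{-ct^2}+L/t^2.$$
*(b) $\mathbb E\|e_j\|_\tau^u\le C_u\|\theta_j\|_\tau^u$ for every $u>0$.*

*(c) $\|e'_j\|_v\lesssim\sqrt L\|b_j\|_v$ for $v\ge1$, and $\sum_j[\|e''_j\|_p]\le L^Cn^{-1/2}$.*

*Proof.* Let $\eta^\circ_{j,H}=\eta_{j,H}/(\hat\sigma\sqrt{N_j})$. For any $k$ cells, $\mathbb E\exp(\sum(\eta^\circ)^2/4)\le2^{k/2}$. A union bound over the $k$-subsets of $Q$ gives
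$$\mathbb P(|\eta|_{(k)}>\lambda_{Q,k})\le(\sqrt2/e)^kn^{-\kappa}.$$
Let $\Omega$ be the part of $\Omega_0$ on which $|\eta|_{(k)}\le\lambda_{Q,k}$ for all $Q$ and $k$. There are at most $(d+1)n$ blocks, so $\mathbb P(\Omega^c)\lesssim n^{-p}$.

Off $\Omega$, put $e=0$, $e'=b$ and $e''=|\theta|+|\eta|$. On $\Omega$, put $e''=0$. Since $\hat\sigma^2N_j\lesssim1$, the Cauchy–Schwarz inequality gives the bound on $e''$.

We now work on $\Omega$. Suppose $Q$ selects $k\ge1$ cells. Since $\lambda_{Q,\lfloor k/2\rfloor+1}\le\sqrt2\lambda_{Q,k}$, at least $k/2$ of them satisfy $|\theta+b|>2\lambda_{Q,k}$. Call $Q$ a *signal block* if at least $k/4$ of its cells satisfy $|\theta|>\lambda_{Q,k}$. Otherwise at least $k/4$ of its cells satisfy $|b|>\lambda_{Q,k}$.

Define $e=\eta$ on cells selected by a signal block. Define $e=-\theta$ on cells that no block selects and that satisfy $|\theta|>2|b|$. Put $e=0$ elsewhere, and $e'=\tilde\theta-\theta-e$.

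*Proof of (c).* We have $|e'|\le2|b|$, apart from the noise on cells selected by non-signal blocks. In such a block that noise satisfies
$$\sum|\eta|^v\le k\lambda_{Q,1}^v\le4(C\sqrt L)^v\sum_Q|b|^v.$$
Each cell lies in at most $d+1$ blocks, so (c) follows.

*Proof of (a).* We have $|e|\le2|\eta|+2|y|\mathbb 1_{\text{unselected}}$. In each block, the $k$-th largest unselected $|y|$ is at most $4\lambda_{Q,k}$, and the $k$-th largest $|\eta|$ is at most $\lambda_{Q,k}$. Moreover $\lambda_{Q,1}\lesssim\sqrt L\sigma_j$. Finally, $\lambda_{Q,k}>t\sigma_j$ forces $k\lesssim\#Qe^{-ct^2}+L/t^2$.

*Proof of (b).* Let $Z_Q=1+\log\big(\frac1{\#Q}\sum_Qe^{(\eta^\circ)^2/4}\big)$. Then $Z_Q\ge1$ and $\mathbb Ee^{Z_Q}\le\sqrt2e$. Also $(\eta^\circ)_{(i)}^2\le4Z_Q\log(e\#Q/i)$.

For $i\le k$ we have $\log(e\#Q/i)\le\log(e\#Q/k)\log(ek/i)$. Therefore, in a signal block,
$$\sum_{i\le k}|\eta|_{(i)}^\tau\lesssim Z_Q^{\tau/2}k\lambda_{Q,k}^\tau\le4Z_Q^{\tau/2}\sum_Q|\theta|^\tau.$$
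Sum over the blocks and apply Minkowski's inequality. This gives (b) for $u\ge\tau$, hence for all $u>0$. □

**Proposition 3.3.** *We have $[\|Se\|_p]\lesssim\rho_n$.*

*Proof.* Note first that $p\ge p_c$ implies $p>2$, because $p-\tau\ge2\alpha\tau>2(p-\tau)/p$.

**Case where $p<p_c$.** By Proposition 3.2(a), the levels with $N_j\le n^{(1-\beta)/2}$ contribute $o(n^{-\beta/2})$. For the other levels, integrate (a) over $t\lesssim\sqrt L$ with $Q=\mathcal F_j$. This gives $\|e_j\|_u\le C_u\sigma_j$ for every finite $u$.

Hölder's inequality and (b) then yield, for $0<\vartheta<\tau/p$,
$$[\|e_j\|_p]\lesssim\|\theta_j\|_\tau^\vartheta\sigma_j^{1-\vartheta}=n^{-\beta/2}A_j^\vartheta t_{|j|}^{1-\beta-\vartheta},\qquad t_\ell=n^{-1/2}2^{\ell(\alpha+1/2)}.$$
This range of $\vartheta$ contains a neighbourhood of $1-\beta=\tau/p_c$. Since $[\|Se\|_p]^2\le\sum_j[\|e_j\|_p]^2$, Lemma 4.2 with $u=2$ concludes.

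**Case where $p>p_c$.** Here $1-\beta>\tau/p$, so we can choose $v<p$ with $\tau/v<1-\beta$. For $\tau/v\le\vartheta\le1$, sequences satisfy $\|\cdot\|_{\ell_v}\le\|\cdot\|_{\ell_\tau}^\vartheta\|\cdot\|_{\ell_\infty}^{1-\vartheta}$. Together with (a) and (b), this gives
$$\big[N_j^{1/v-1/p}\|e_j\|_v\big]\lesssim(L/n)^{\beta/2}A_j^\vartheta t_{|j|}^{1-\beta-\vartheta},\qquad t_\ell=(L/n)^{1/2}2^{\ell(\alpha+1/2-1/\tau)}.$$
Apply Lemma 4.3, and then Lemma 4.2 with $u=p$.

**Case where $p=p_c$.** Let $\Lambda$ be a deterministic set of levels with at most $k$ in each shell. We claim that
$$[\|S(e\mathbb 1_\Lambda)\|_p]\lesssim n^{-\beta/2}\big(k^{1/2-1/p}+L^{\beta/2}\big)\Big(\sum_{j\in\Lambda}A_j^\tau\Big)^{1/p}. \tag{5}$$

For $t\in2^{\mathbb Z}$ with $t\lesssim\sqrt L$, let $\mathcal R_t=\{(j,H):j\in\Lambda,\ t<|e_{j,H}|/\sigma_j\le2t\}$. Fix $(j,H)\in\mathcal R_t$ and another level $j'\in\Lambda$ in the same shell. Some direction $l$ has $j'_l-j_l\ge|j-j'|/(2d)$.

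A segment crossing $H$ in direction $l$ meets a dyadic run of at least $2^{|j-j'|/(2d)-1}$ cells of level $j'$. This run is either a union of blocks of length $L_0$ or a part of one block. For $t\ge1$, Proposition 3.2(a) shows that each such block contains at most $C(1+L/t^2)^d$ cells of $\mathcal R_t$. It also shows that the fraction of $H$ covered by the cells of $\mathcal R_t$ of level $j'$ is at most
$$C\big(e^{-ct^2}+L/L_0\big)+\min\big(1,\ C(1+L/t^2)^d\,2^{-|j-j'|/(2d)}\big).$$
A shell has $O(L^{d-1})$ levels. Summing over $j'$, we see that $\mathcal R_t$ satisfies the hypothesis of Lemma 4.4 with
$$k_t=C\big(ke^{-ct^2}+\log^d(2+L/t^2)\big).$$
This is trivially true for $t<1$ as well. Since $p-\tau=2\alpha\tau=\beta p$, that lemma gives
$$\|S(e\mathbb 1_{\mathcal R_t})\|_p^p\lesssim k_t^{p/2-1}\sum_{\mathcal R_t}(t\sigma_j)^p|H|\le k_t^{p/2-1}(t^2/n)^{\beta p/2}\sum_{j\in\Lambda}2^{\alpha\tau|j|}\|e_j\|_\tau^\tau.$$
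Now use (b) and the bound $\sum_tt^\beta k_t^{1/2-1/p}\lesssim k^{1/2-1/p}+L^{\beta/2}$. This proves (5).

In the present case $\gamma=\tau/(pq)$. Let $\Lambda^D=\{|j|\le J:\lfloor\delta_j\rfloor=D\}$. By Lemma 4.1, it has at most $m_D=C(1+D)^dm$ levels in each shell. On it, $\|(A_j)\|_{\ell_q}\le2^{-D}M$.

- If $q\ge\tau$, then $(\sum_{\Lambda^D}A_j^\tau)^{1/p}\lesssim2^{-D\tau/p}(m_DL)^{1/p-\gamma}$. Apply (5) with $k=m_D$.
- If $q<\tau$, sort the $A_j$ on $\Lambda^D$ in decreasing order, and apply (5) to the ranks in $[2^i,2^{i+1})$. We may take $k=\min(2^i,m_D)$, and the last factor of (5) is $O(2^{-D\tau/p}2^{i(1/p-\gamma)})$. The sum over $i$ is at most
$$C2^{-D\tau/p}n^{-\beta/2}\big(m_D^{(1/2-\gamma)_+}+\log(2m_D)+L^{\beta/2}\big).$$

In both cases the sum over $D$ is $O(\rho_n)$. □

The next proposition is the source of the sampling rate. Step 3 may estimate more coefficients than there are observations. The proof compensates by raising the integrability index slightly at each stage, which makes the interaction between distant levels summable.

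**Proposition 3.4.** *Let $\sigma\ge0$. Then $\theta-\bar\theta^1=g+\zeta$, where $\zeta$ is supported by $\{|j|\le\ell_0\}$, and*
$$[\|Sg\|_p]\lesssim\chi_n,\qquad\max|\zeta|\le e^{C\sqrt L\log L}\sigma\max_a|\xi_a|.$$

*Proof.* **The norms.** Put $\bar n_j=\max(n,2^{|j|})$ and
$$\mathcal N_v(x)=\Big(\sum_j\big(\bar n_j^{1/v-1/p}\|x_j\|_v\big)^p\Big)^{1/p}.$$
By (2), $\mathcal N_v\le C\mathcal N_u$ for $\tau\le u\le v\le p$. By Lemma 4.3, $\|Sx\|_p\lesssim\mathcal N_v(x)$ for fixed $v<p$. By (8) below and $\alpha'>0$,
$$\mathcal N_\tau(\theta\mathbb 1_{|j|>\ell_0-i^2})\lesssim2^{\alpha i^2}\chi_n,\qquad1\le i\le I+1. \tag{6}$$
Fix $\max(1,\tau)<v_-<v_1<p$. Define $\Delta_i=(1/v_--1/v_1)/(2i^2)$ and $1/v_{i+1}=1/v_i+\Delta_i$. All the $v_i$ lie in $[v_-,v_1]$.

**The decomposition.** We construct $\theta-\bar\theta^i=g^i+\zeta^i$, depending only on the groups of stages $i,\dots,I$, with $g^i=\theta$ and $\zeta^i=0$ for $|j|>\ell_i$. Start from $g^{I+1}=\theta$ and $\zeta^{I+1}=0$.

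At stage $i$, condition on the earlier stages and write $x=g^{i+1}$. For one group and $H\in P$, the error in estimating $(\theta-\bar\theta^{i+1})_{j,H}$ is $\mathrm I+\mathrm{II}+\mathrm{III}$, where
$$\mathrm I=\big(T(x\mathbb 1_{\mathcal A_P})\big)_{j,H},\qquad\mathrm{II}=\sum_{j'\text{ far}}(UF_{j'}x)_{j,H},\qquad\mathrm{III}=\big(U(F\zeta^{i+1}+\sigma\xi)-\zeta^{i+1}\big)_{j,H}.$$
Let $\zeta^i_{j,H}$ be $(\theta-\bar\theta^i)_{j,H}$ truncated at $\pm\max|\mathrm{III}|$, and let $g^i$ be the remainder. Then
$$|g^i_{j,H}|\le\max|\mathrm I|+\operatorname{med}|\mathrm{II}|,$$
where maxima and medians are taken over the groups.

Lemma 3.1(b) gives $\max|\zeta^i|\le L^C(\max|\zeta^{i+1}|+\sigma\max_a|\xi_a|)$. Since $I\lesssim\sqrt L$, the array $\zeta=\zeta^1$ satisfies the stated bound.

**Near levels.** Suppose calibrated weights exist for $P$. Then $T_{jj'}$ has norm at most $2^{-i^2/4}$ on $\mathbb L_2$, and at most $Ci$ on $\mathbb L_1$ and $\mathbb L_\infty$. By the Riesz–Thorin theorem, its norm on $\mathbb L_{v_i}$ is at most $Ci2^{-ci^2}$. For fixed $j$, each pair $(j',H')$ belongs to $\mathcal A_P$ for a bounded number of patches.

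If no calibrated weights exist, then $\mathrm I=-x_{j,H}$. The set $\mathcal A_P$ involves $O(i^{5d})$ levels and has at most $2^{Ci^5}$ elements, and $n'2^{-\ell_i}\gtrsim2^{i^2}/i^2$. By Lemma 3.1(a), this failure has probability at most $C2^{-pi^2}$.

Since $v_i\le p$, Minkowski's inequality gives, conditionally,
$$\big[\|(\max|\mathrm I|)_j\|_{v_i}\big]\le Ci2^{-ci^2}\sum_{j'\text{ near}}\|x_{j'}\|_{v_i}.$$
Thus the terms $\mathrm I$ contribute at most $Ci^C2^{-ci^2}\mathcal N_{v_{i+1}}(x)$ to $[\mathcal N_{v_i}(g^i)]$.

**Far levels.** Since $w_a\le i$,
$$|\mathrm{II}|\le\frac{Ci}{n'|H|}\sum_{a\in\mathcal G}\mathbb 1_{H^*}(X_a)\sum_{j'\text{ far}}|F_{j'}x(X_a)|.$$
The right sides are conditionally independent across groups. Their mean is at most
$$R_{j,H}=\frac{Ci}{|H|}\sum_{j'\text{ far}}\int_{H^*}|F_{j'}x|.$$
Markov's inequality gives $\mathbb P(\operatorname{med}|\mathrm{II}|>tR_{j,H})\le2^{2\kappa+1}t^{-\kappa-1}$. Hence $[\operatorname{med}|\mathrm{II}|]\lesssim R_{j,H}$. By Minkowski's inequality, these terms contribute $O(\mathcal N_{v_i}(R))$.

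We have $|H^*\cap H'^*|\lesssim2^{|j\wedge j'|}|H||H'|$. So the part of $R_j$ coming from level $j'$ is at most $Ci$ times the convolution of $|x_{j'}|$ with the normalized indicator of a centred box with sides $C2^{-(j\wedge j')_l}$. By Young's inequality, its $\mathbb L_{v_i}$-norm is at most $Ci2^{\Delta_i|j\wedge j'|}\|x_{j'}\|_{v_{i+1}}$.

Since $2^{|j|}\le n$, we have $2^{|j\wedge j'|}\le\bar n_{j'}2^{-|j-j'|/2}$. Consequently
$$n^{1/v_i-1/p}\|R_j\|_{v_i}\le Ci\sum_{j'\text{ far}}2^{-\Delta_i|j-j'|/2}\ \bar n_{j'}^{1/v_{i+1}-1/p}\|x_{j'}\|_{v_{i+1}}.$$
The kernel $2^{-\Delta_i|k|/2}$ on $\mathbb Z^d$ has total mass $O(i^{2d})$. Its mass on $\{|k|>i^5\}$ is $O(i^{2d}2^{-ci^3})$. A far level satisfies either $|j-j'|>i^5$ or $|j'|>\ell_i$, and in the second case $x_{j'}=\theta_{j'}$. Young's inequality on $\mathbb Z^d$ and (6) give
$$\mathcal N_{v_i}(R)\le Ci^C\big(2^{-ci^3}\mathcal N_{v_{i+1}}(x)+2^{\alpha i^2}\chi_n\big).$$

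**The recursion.** Remove the conditioning and put $E_i=[\mathcal N_{v_i}(g^i)]$. Using (6) again for the levels $|j|>\ell_i$, we obtain
$$E_i\le Ci^C\big(2^{-ci^2}E_{i+1}+2^{\alpha i^2}\chi_n\big),\qquad E_{I+1}\lesssim2^{\alpha(I+1)^2}\chi_n.$$
The numbers $E'_i=2^{-(\alpha+1)i^2}E_i/\chi_n$ satisfy $E'_{I+1}\le C$ and
$$E'_i\le Ci^C2^{-ci^2+(\alpha+1)(2i+1)}E'_{i+1}+C.$$
The coefficient of $E'_{i+1}$ is at most $1/2$ beyond an index that does not depend on $n$. Hence $E_1\lesssim\chi_n$, and $g=g^1$ has the stated property. □

### 3.3 Proof of Theorem 2.2

If $\nu=0$, we may enlarge $q$ to $\infty$. So assume $q\ge1$. Choose an integer $\ell_*$ with
$$2^{\ell_*(\alpha'+1/2)}\asymp(n/L)^{1/2}m^{1/2-1/q}, \tag{7}$$
and put $\Lambda^*=\{j:\alpha'|j|+\delta_j/2\le\alpha'\ell_*\}$. This set is cut out by a fixed number of polyhedra, each with a fixed number of faces. Hence $\Lambda^*\in\mathcal S$ for large $n$.

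Group the levels according to $D=\lfloor\delta_j\rfloor$. Lemma 4.1, (2) and Hölder's inequality give
$$\sum_{j\in\Lambda^*}N_j\lesssim m\sum_D(1+D)^d2^{\ell_*-D/(2\alpha')}\lesssim m2^{\ell_*},$$
$$\sum_{j\notin\Lambda^*,\,|j|\le J}\|\theta_j\|_\infty\lesssim m^{1-1/q}2^{-\alpha'\ell_*}\sum_D(1+D)^d2^{-D/2}\lesssim\rho_n.$$
In particular $\mathrm{pen}(\Lambda^*)\lesssim\rho_n$ on $\Omega_0$. On that event, the array $b$ and the levels $|j|>J$ contribute $n^{-\alpha'+o(1)}=o(\rho_n)$ in sup-norm.

By Sauer's lemma, half-spaces cut out at most $L^C$ subsets of $\{|j|\le J\}$. Hence $\#\mathcal S\le L^{C(\log L)^2}\le n$. Given the design, $F_\Lambda\eta$ has variance at most $C_\psi\hat\sigma^2\sum_\Lambda N_j$ at each point.

Apply the Gaussian tail bound at height $\mathrm{pen}(\Lambda)/\sqrt2$ on a grid of $n^{2d}$ points with mesh $n^{-2}$. Outside an event of probability smaller than any power of $n$, we have $\max|\eta_{j,H}|/(\hat\sigma\sqrt{N_j})\le L$. The wavelets involved are $Cn$-Lipschitz, so the discretization error is then $o(\mathrm{pen}(\Lambda))$. With probability $1-O(n^{-z})$, therefore, $\Omega_0$ holds and
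$$\|F_{\Lambda^*}\eta\|_\infty\le\mathrm{pen}(\Lambda^*),\qquad\|F_{\Lambda'\setminus\Lambda^*}\eta\|_\infty\le\mathrm{pen}(\Lambda')\quad\text{for all }\Lambda'\in\mathcal S.$$

On this event, $\mathrm{dev}(\Lambda^*)$ and $\|F_{\Lambda^*}y-f\|_\infty$ are $O(\rho_n)$. By the definition of $\hat\Lambda$,
$$\|F_{\hat\Lambda}y-F_{\Lambda^*}y\|_\infty\le\|F_{\hat\Lambda\setminus\Lambda^*}y\|_\infty+\|F_{\Lambda^*\setminus\hat\Lambda}y\|_\infty\le2\big(\mathrm{dev}(\Lambda^*)+\mathrm{pen}(\Lambda^*)\big)\lesssim\rho_n.$$
The loss is always at most $C+C\sum_j\|\eta_j\|_\infty$, whose $2z$-th moment is at most $L^C$. By the Cauchy–Schwarz inequality, the complementary event contributes $L^Cn^{-z/2}=o(\rho_n^z)$. □

### 3.4 Proof of Theorem 2.3

We use the sets of levels $\Lambda_\ell$ and the direction $l$ from Lemma 4.1. Below, $k$ is either $1$ or of order $m$, whichever gives the larger bound.

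**Proof of (i).** Choose $2^\ell\asymp n$ so large that $n\mu_{\max}|H^*|\le1/2$ in shell $\ell$. Pick one cell in each of $k$ levels of $\Lambda_\ell$. Give these cells independent symmetric coefficients $\pm\lambda$, where $\lambda=ck^{-1/q}n^{1/\tau-\alpha}$. For small $c$, this prior is carried by $\mathcal B$.

With probability at least $1/2$, a given $H^*$ contains no design point. The posterior law of its sign is then uniform. Lemma 3.2(a) gives $R_n^p\gtrsim k\lambda^p/n\asymp\chi_n^p$.

**Proof of (ii).** If $\tau\ge p$, then $\chi_n=o(\rho_n)$. If $p>p_c$ and $\alpha<1/\tau$, then $\rho_n=o(\chi_n)$. By (i), it remains to prove $R_n\gtrsim\rho_n$ in the three cases below. We apply Lemma 3.3 with its constraint saturated up to constants.

*Case where $p<p_c$.* Use one shell, $D=1$ and $\pi_\ell=1$. Then $\lambda_\ell\asymp n^{-\beta/2}k^{-\gamma}$. The second bound of the lemma gives $R_n\gtrsim n^{-\beta/2}k^{1/2-\gamma}$.

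*Case where $p>p_c$ and $\alpha>1/\tau$.* Use one shell, and one bunch of $D=2^{\ell-d}$ cells at each level, so that $\pi_\ell=2^{-\ell}$. Then $2^\ell=n^{1/(1+2\alpha-2/\tau)}L^{O(1)}\le2^J$. The first bound gives $R_n\gtrsim(L/n)^{\beta/2}k^{1/p-\gamma}$.

*Case where $p=p_c$.* Put $\bar\ell=\log_2n/(2\alpha+1)$. Let $\mathcal L$ consist of one, or all, of the integers in $[(1+c_1)\bar\ell,(1+2c_1)\bar\ell]$. Take $D=1$ or $D=\lceil n^{c_2}\rceil$. Saturating the constraint with $\pi_\ell$ a power of $1/2$ gives
$$\pi_\ell=2^{-(\ell-\bar\ell)p/2}L^{O(1)},\qquad\pi_\ell\lambda_\ell^p\asymp\Big(\frac{\log2D}n\Big)^{\beta p/2}(k\#\mathcal L)^{-\gamma p}.$$
Choosing $c_1$ and then $c_2$ small ensures $\ell\le J$ and $2^{-\ell/(4d)}\le\pi_\ell\le1/D$.

With $D=\lceil n^{c_2}\rceil$, the first bound gives $R_n\gtrsim(L/n)^{\beta/2}(k\#\mathcal L)^{1/p-\gamma}$. With $D=1$, use the cells of the slab $\{x_l\le\pi_\ell\}$, which is a union of cells at every level of $\Lambda_\ell$. The second bound gives $R_n\gtrsim n^{-\beta/2}k^{1/2-\gamma}(\#\mathcal L)^{1/p-\gamma}$. Together these yield $\rho_n$.

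**Proof of (iii).** Take $\ell=\ell_*$ from (7) and $\lambda=cm^{-1/q}2^{-\alpha'\ell}$. For $u\in\mathcal E$, let
$$f_u=\lambda\sum_{j\in\Lambda_\ell}\sum_H\psi_{j,H}(u)\psi_{j,H}.$$
For small $c$ we have $f_u\in\mathcal B$. Moreover $\|f_u\|_2^2\lesssim\lambda^2m2^{-\ell}\lesssim c^2L/n$.

The function $u\mapsto f_u(u)$ is $O(\lambda m)$ and has integral $\lambda\#\Lambda_\ell$. It is therefore of order $\lambda m\asymp\rho_n$ on a set whose measure is bounded below. In that set choose $\gtrsim2^{\ell/(2d)}$ points whose $l$-th coordinates are $C2^{-\ell/(2d)}$ apart.

The corresponding functions $f_u$ have disjoint supports, so their mutual sup-norm distances are $\gtrsim\rho_n$. Their Kullback divergences are $O(c^2L)$, while the logarithm of their number is of order $L$. Fano's inequality concludes for small $c$. □

### 3.5 Useful results for the proof of Theorem 2.3

**Lemma 3.2.** *(a) Let $2\le p<\infty$. Draw $\theta$ from a prior, and $\theta'$ independently from the posterior given the data. Every estimator satisfies*
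$$\mathbb E\|f_n-F\theta\|_p^p\gtrsim\mathbb E\|S(\theta-\theta')\|_p^p\ge\sum_j\mathbb E\|\theta_j-\theta'_j\|_p^p.$$
*(b) Let $\sigma>0$ and let $\theta$ be supported by $\{|j|\le J\}$. For any design in $\Omega_0$, the responses can be simulated from independent observations of the $\theta_{j,H}$ with Gaussian noise of variance $\sigma^2N_j/(2\mu_{\max}n)$.*

*Proof.* (a) The pairs $(f_n,\theta)$ and $(f_n,\theta')$ have the same law. Use the triangle inequality, (3) and $p\ge2$.

(b) In orthonormal coordinates, the design matrix $\Phi$ satisfies $\|\Phi\|^2\le2\mu_{\max}n$ on $\Omega_0$. Apply $\Phi$ to the noisy coefficients. Then add an independent centred Gaussian vector with covariance $\sigma^2(\mathrm{Id}-\Phi\Phi^\top/(2\mu_{\max}n))$. □

**Lemma 3.3.** *Let $\sigma>0$ and $2\le p<\infty$. For each $\ell$ in a set $\mathcal L\subset\{0,\dots,J\}$, choose $k$ levels of $\Lambda_\ell$. At each of them choose $\asymp\pi_\ell2^\ell$ disjoint bunches of $D$ cells. Put $\lambda_\ell^2=2^\ell\log(2D)/n$, and assume*
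$$2^{\alpha\ell}\lambda_\ell\pi_\ell^{1/\tau}\lesssim(k\#\mathcal L)^{-1/q}.$$
*Then $R_n(\mathcal B,p,p)^p\gtrsim k\sum_{\mathcal L}\pi_\ell\lambda_\ell^p$. If the bunches of each shell $\ell$ lie in a common set of measure $O(\pi_\ell)$, the factor $k$ may be replaced by $k^{p/2}$.*

*Proof.* Independently in each bunch, give one uniformly chosen cell the value $\pm c\lambda_\ell$ with a uniform sign. For small $c$, this prior is carried by $\mathcal B$. By Lemma 3.2(b), we may work in the Gaussian sequence model, where the bunches are independent.

Each bunch has $2D$ hypotheses, with mutual divergences $O(c^2\log2D)$. For small $c$, Fano's inequality (Pinsker's if $D=1$) shows that $\theta'$ differs from $\theta$ on the bunch with probability at least $1/4$. Hence $\mathbb E\|\theta_j-\theta'_j\|_u^u\gtrsim\pi_\ell\lambda_\ell^u$ for $u\in\{2,p\}$. Lemma 3.2(a) gives the first bound.

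For the second bound, let $S_\ell$ be the square function of $\theta-\theta'$ restricted to shell $\ell$. Then $S(\theta-\theta')^p\ge\sum_\ell S_\ell^p$. Jensen's inequality on the common set gives
$$\mathbb E\int S_\ell^p\gtrsim\pi_\ell^{1-p/2}\Big(\mathbb E\int S_\ell^2\Big)^{p/2}\gtrsim k^{p/2}\pi_\ell\lambda_\ell^p.\qquad\square$$

## 4 Appendix

### 4.1 Properties of Besov spaces

**Lemma 4.1.** *We have $\#\{j:|j|=\ell,\ \delta_j\le D\}\lesssim(1+D)^d(1+\ell)^\nu$. Consequently, for every fixed $u>0$,*
$$\sum_{|j|=\ell}A_j^u\lesssim(1+\ell)^{\nu(1-u/q)_+}. \tag{8}$$
*Moreover, there is a direction $l$ such that each shell contains a set $\Lambda_\ell$ of $\asymp(1+\ell)^\nu$ levels with $\delta_j\le C$ and $j_l\ge\ell/(2d)-1$.*

*Proof.* The simplex is a finite union of polytopes on which $h$ is affine, and $\Gamma$ is a union of their faces. Write a point $u$ of one such polytope as a convex combination of its vertices. Then $h(u)-\alpha$ is at least a constant times the weight carried by the vertices outside $\Gamma$. Hence $h(u)-\alpha\gtrsim\operatorname{dist}(u,\Gamma)$.

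The levels being counted thus lie within $CD$ of $\ell\Gamma$, which is covered by $O((1+\ell)^\nu)$ unit balls. This proves the count. Since $\|(2^{\delta_j}A_j)\|_{\ell_q}\le M$, Hölder's inequality gives (8).

Finally, $\Gamma$ contains a $\nu$-dimensional polytope $\Gamma_0$ on which some coordinate is at least $1/(2d)$. Let $\Lambda_\ell$ consist of the levels of shell $\ell$ within sup-distance $1$ of $\ell\Gamma_0$. Every point of $\ell\Gamma_0$ can be rounded to such a level, and $h$ is Lipschitz. The last claim follows. □

**Lemma 4.2.** *Let $t_\ell=t_02^{c\ell}$ with $t_0,c>0$, and let $u>0$. For every sufficiently small fixed $\varepsilon>0$, uniformly in $t_0$,*
$$\sum_{|j|\le J}\min_\pm\big(A_j^{1-\beta\pm\varepsilon}t_{|j|}^{\mp\varepsilon}\big)^u\lesssim m^{(1-u\gamma)_+}.$$

*Proof.* If $u(1-\beta)\ge q$, bound the minimum by the geometric mean and use $\|(A_j)\|_{\ell_q}\le M$. Otherwise take $\varepsilon$ with $u(1-\beta+\varepsilon)<q$. By (8), shell $\ell$ contributes at most $Cm^{1-u\gamma}\min_\pm(t_\ell m^{1/q})^{\mp u\varepsilon}$. These terms form two geometric series. □

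*Proof of Corollary 2.1.* Let $1\le u\le\infty$ and $0<s'<r$. On a ball of $B^{s'}_{u,\infty}(\mathcal E)$, the $\mathbb L_u$-distance to the isotropic approximation space of scale $2^{-k}$ is $O(2^{-ks'})$; see [8]. For $j\ne0$, the function $\psi_{j,H}$ is orthogonal to that space when $k=J_0+\max_lj_l-1$. Hölder's inequality then gives $\|\theta_j\|_u\lesssim2^{-s'\max_lj_l}$.

The ball therefore lies in $B^h_{u,\infty}(CM)$ with $h(j)=s'\max_lj_l$. Now use the embeddings $B^s_{\tau,q}\subset B^s_{p,\infty}$ for $\tau\ge p$, and $B^s_{\tau,q}\subset B^{s-d/\tau}_{\infty,\infty}$ for $s>d/\tau$. Theorems 2.1 and 2.2 apply with $\nu=0$. □

### 4.2 Two inequalities for step functions

The first inequality is a dyadic form of one due to Temlyakov [27], and the proof follows his.

**Lemma 4.3.** *Let $2\le p<\infty$, $0<v<p$ and $B_j=N_j^{1/v-1/p}\|x_j\|_v$. Then $\|\sum_j|x_j|\|_p^p\lesssim\sum_jB_j^p$.*

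*Proof.* By (2), we may assume $v\ge p/2$. A cell $G\in\mathcal F_{j\wedge j'}$ contains $k=|G|N_j$ cells of level $j$ and $k'=|G|N_{j'}$ cells of level $j'$, with $kk'\gtrsim2^{|j-j'|}$. On $G$, the functions $x_j$ and $x_{j'}$ depend on disjoint sets of coordinates. Fubini's theorem and Jensen's inequality give
$$\int_G|x_jx_{j'}|^{p/2}\le(N_jN_{j'})^{-1/2}(kk')^{\frac12-\frac p{2v}}\big(\|x_j\|_{\ell_v(G)}\|x_{j'}\|_{\ell_v(G)}\big)^{p/2},$$
where $\ell_v(G)$ refers to the coefficients inside $G$. Sum over $G$ by the Cauchy–Schwarz inequality, using $v\le p$. We obtain
$$\int|x_jx_{j'}|^{p/2}\lesssim2^{-c|j-j'|}(B_jB_{j'})^{p/2}.$$
Let $D=\lceil p\rceil$. Expand the right side of $(\sum_j|x_j|)^p\le(\sum_j|x_j|^{p/D})^D$, and apply Hölder's inequality over the pairs of factors. The integral is at most
$$C\sum_{j^1,\dots,j^D}\ \prod_aB_{j^a}^{p/D}\prod_{a<a'}2^{-c|j^a-j^{a'}|}.$$
By the arithmetic-geometric mean inequality, this is $O(\sum_jB_j^p)$. □

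The second inequality uses the standard duality argument for sparse families of rectangles.

**Lemma 4.4.** *Let $1<u<\infty$. Let $\mathcal R$ be a finite set of pairs $(j,H)$, and put $Z_\ell=\sum_{\mathcal R,\,|j|=\ell}\mathbb 1_H$. If $\int_HZ_{|j|}\le k|H|$ for every $(j,H)\in\mathcal R$, then*
$$\Big\|\sum_\ell2^\ell Z_\ell\Big\|_u^u\lesssim k^{u-1}\sum_{\mathcal R}2^{u|j|}|H|.$$

*Proof.* The set $H\cap\{Z_{|j|}\le2k\}$ has measure at least $|H|/2$. Let $\mathcal M$ be the maximal operator over axis-parallel rectangles, which is bounded on $\mathbb L_{u/(u-1)}$ [18]. For $\varphi\ge0$,
$$\int_H\varphi\le2\int_{H\cap\{Z_{|j|}\le2k\}}\mathcal M\varphi.$$
By duality, it suffices to prove the bound with $Z_\ell$ replaced by $Z_\ell\mathbb 1_{\{Z_\ell\le2k\}}$. Write this function as $2kz_\ell$, so that $0\le z_\ell\le1$.

Let $\Sigma=\sum_\ell2^\ell z_\ell$. The terms with $2^\ell\le\Sigma/4$ add up to at most $\Sigma/2$. Hence $\sum_\ell2^{u\ell}z_\ell\ge(\Sigma/4)^{u-1}\Sigma/2$. Integrating this inequality proves the lemma. □

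## References

[1] F. Abramovich, Y. Benjamini, D. Donoho and I. Johnstone. Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.*, 34, 2006.

[2] R. Benhaddou and Q. Liu. Anisotropic functional deconvolution with long-memory noise: the case of a multi-parameter fractional Wiener sheet. arXiv:1812.07479.

[3] R. Benhaddou, M. Pensky and D. Picard. Anisotropic denoising in functional deconvolution model with dimension-free convergence rates. arXiv:1211.7114.

[4] L. Birgé. Model selection for Gaussian regression with random design. *Bernoulli*, 10, 2004.

[5] G. Byrenheid, J. Hübner and M. Weimar. Rate-optimal sparse approximation of compact break-of-scale embeddings. arXiv:2203.10011.

[6] Y. Cheng and R. Ge. Non-convex matrix completion against a semi-random adversary. *COLT*, 2018.

[7] C. Chesneau. Wavelet block thresholding for samples with random design: a minimax approach under the $L^p$ risk. arXiv:0708.4104.

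[8] A. Cohen. *Numerical Analysis of Wavelet Methods*. North-Holland, 2003.

[9] A. Cohen, I. Daubechies and P. Vial. Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.*, 1, 1993.

[10] A. Cohen, M. Davenport and D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.*, 13, 2013.

[11] B. Delyon and A. Juditsky. On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.*, 3, 1996.

[12] R. DeVore, S. Konyagin and V. Temlyakov. Hyperbolic wavelet approximation. *Constr. Approx.*, 14, 1998.

[13] R. DeVore, R. Nowak, R. Parhi, G. Petrova and J. Siegel. Optimal recovery meets minimax estimation. arXiv:2502.17671.

[14] D. Donoho, I. Johnstone, G. Kerkyacharian and D. Picard. Wavelet shrinkage: asymptopia? *J. Roy. Statist. Soc. B*, 57, 1995.

[15] Dinh Dũng. Least squares sampling recovery of mixed smoothness classes beyond the $L_2$ case. arXiv:2612.03648.

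[16] A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.*, 39, 2011.

[17] P. Hall, G. Kerkyacharian and D. Picard. Block threshold rules for curve estimation using kernel and wavelet methods. *Ann. Statist.*, 26, 1998.

[18] B. Jessen, J. Marcinkiewicz and A. Zygmund. Note on the differentiability of multiple integrals. *Fund. Math.*, 25, 1935.

[19] A. Juditsky. Wavelet estimators: adapting to unknown smoothness. *Math. Methods Statist.*, 6, 1997.

[20] D. Krieg. Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.*, 49, 2019.

[21] L. Lippert, D. Potts and T. Ullrich. Fast hyperbolic wavelet regression meets ANOVA. arXiv:2108.13197.

[22] J.-B. Monnier. Classification via local multi-resolution projections. arXiv:1110.6427.

[23] J.-B. Monnier. Minimax optimality of the local multi-resolution projection estimator over Besov spaces. Preprint, 2012.

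[24] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[25] M. Neumann. Multivariate wavelet thresholding in anisotropic function spaces. *Statist. Sinica*, 10, 2000.

[26] T. Suzuki. Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: optimal rate and curse of dimensionality. *ICLR*, 2019.

[27] V. Temlyakov. Approximation of functions with a bounded mixed derivative. *Trudy Mat. Inst. Steklov.*, 178, 1986.

[28] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.
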